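# Learning State and Action Representations in Polynomial Time via Zipf-Distributed Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

If the transition kernel of a Markov decision process (MDP) has low Tucker rank, then $n$ transitions determine its mean embedding up to squared error of order $(d_S+d_A)/n$, where $d_S$ and $d_A$ count the state and action features. The known estimator has no known efficient implementation. We show that whether this rate can be reached in polynomial time depends on how often actions are repeated, and that the dividing line is Zipf's law.

A behavior policy that ranks actions at random and plays the $k$-th with probability proportional to $1/k$ admits a polynomial-time estimator with the additive rate, without incoherence or eigengap assumptions. For general action frequencies we give a formula for the error of the state representation. Under the hypergraph planted clique conjecture, this formula is optimal in polynomial time, and every policy fixed in advance incurs error $d_S^{1-o(1)}\sqrt{d_A}/n$. Under the same conjecture, any efficient agent that reaches error $d_S^{1+o(1)}/n$, however adaptive, must obey Zipf's law up to subpolynomial factors.

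## 1. Introduction

An agent with many states and many actions can generalize only if it compresses both. Ni, Duan, Dahleh, Wang and Zhang (2021) obtain the two compressions from a Tucker decomposition of the transition kernel. Their squared error scales with $d_S+d_A$, whereas treating each state-action pair as a unit leads to $d_Sd_A$. This saving is the statistical case for using tensors.

Their estimator is a best low-rank approximation in tensor spectral norm. They note that it is hard to compute, use higher-order orthogonal iteration in its place, and expect the substitute to work. This leaves open whether any efficient method has the additive rate.

Experience with tensor PCA suggests that none does. But an MDP differs from a spiked tensor in one respect: the learner chooses the samples along the action mode. We therefore ask *which ways of choosing actions make the additive rate computable*. Uniform exploration minimizes the importance weights and is the best choice for the bound of Ni et al. It turns out to be a poor choice for computation.

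### 1.1 Our Approach

Repeating one action reveals one matrix slice of the transition tensor, and matrices are easy to denoise. However, a state feature may matter only under rare actions. We therefore sample a few slices accurately and many slices coarsely, and combine all of them in one semidefinite program.

For the lower bounds, we build a simulator of an MDP from a planted tensor. It answers adaptively chosen actions as long as no slice is used too heavily.

**Contributions** of this paper are the following.

- **Zipf's law suffices.** Under a randomly drawn stationary policy with importance weights at most 2, the additive rate is attained in polynomial time, for arbitrary state and action features (Theorem 2).
- **The rate for general action frequencies.** If the $k$-th ranked action has probability $w_k$, the state representation can be learned with error $d_S\Gamma(w)/n$, where $\Gamma$ is defined in (2) (Theorem 1). A conditional lower bound matches this (Theorem 3).
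- **Zipf's law is necessary.** A conditional lower bound covers all efficient adaptive agents (Theorem 4). It also shows that no behavior policy fixed in advance makes the additive rate computable (Corollary 3).

### 1.2 Related Literature

For uncontrolled chains, matrix methods learn low-rank representations efficiently (Zhang and Wang, 2020; Sun et al., 2019). Sam, Chen and Yu (2022) obtain additive sample complexity for low-rank MDPs using a generative model and regularity conditions on the factors.

Under homogeneous sampling, order-three tensor problems have a familiar gap between $d$ and $d^{3/2}$ (Richard and Montanari, 2014; Barak and Moitra, 2016; Montanari and Sun, 2018). Zhang and Xia (2018) and Brennan and Bresler (2020) derive it from hypergraph planted clique, and Bresler and Harbuzova (2026) relate it to noisy XOR. Our fixed-policy bound has the same exponent.

The closest positive results show that structured sampling removes this gap in tensor completion. They include adaptive sampling (Krishnamurthy and Singh, 2013), Cross (Zhang, 2019) and wedge sampling (Luo, Ma, Stephan and Zhu, 2026). These designs select indices in every mode and assume incoherence or well-conditioned subtensors. Here only one mode is controlled, a state may never recur, and neither assumption is made. We know of no earlier result that determines the polynomial-time rate as a function of the action frequencies or shows Zipf's law to be necessary.

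Several of our tools are borrowed. Harmonic and multiscale allocations appear in bandit algorithms (Audibert et al., 2010; Lee et al., 2023). Our semidefinite program follows the subspace-fitting relaxation of Varadarajan et al. (2007). Lemma 5 uses the Gaussianization, cloning and rotation techniques of Ma and Wu (2015), Brennan et al. (2018), and Brennan and Bresler (2020). A simulation similar to Lemma 6 appears in Smith and Thakurta (2022).

### 1.3 Markov Decision Process

An MDP has state space $\mathcal S$, action space $\mathcal A$ and kernel $p(\cdot|s,a)$. Rewards play no role here. We observe one trajectory with $n$ transitions.

For a stationary behavior policy, $\xi$ denotes the invariant state distribution. As in Ni et al., $t_{mix}$ bounds the mixing time of every stationary policy. After $jt_{mix}$ steps from any start, the state is within $2^{-j}$ of $\xi$ in total variation (Levin et al., 2009, Section 4.5).

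### 1.4 Tensors and Computation

We write $\circ$ for the outer product and $\times_k$ for the mode-$k$ product. The Tucker rank of a tensor lists the ranks of its three flattenings. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. All projectors are orthogonal.

Algorithms may be randomized. As is customary in average-case reductions, we ignore the finite precision of real arithmetic and Gaussian sampling. The letter $C$ denotes absolute constants.

## 2. A Slice View of the Transition Tensor

Fix known features $\phi:\mathcal S\to\mathbb R^{d_S}$ and $\psi:\mathcal A\to\mathbb R^{d_A}$. Let $\eta$ be an action distribution that we can sample, with $\mathbb E_\eta[\psi\psi^\top]=I$.

**Assumption 1.** There is a tensor $P$ of Tucker rank at most $(r,r,r)$ such that, for all $s,a$,
$$\mathbb E[\phi(s')|s,a]=P\times_1\phi(s)^\top\times_2\psi(a)^\top .$$

**Assumption 2.** For all $s,a$, we have $\mathbb E[\phi(s')\phi(s')^\top|s,a]\preceq\Lambda I$.

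Assumption 1 is the linear model of Ni et al. Assumption 2 holds, for example, if $\phi$ is orthonormal for a measure with respect to which all transition densities are at most $\Lambda$. The features need not be bounded. The bounds $r,\Lambda,t_{mix}$ are known to the learner.

Let $s\sim\xi$ and $a\sim\eta$ be independent, and let $s'\sim p(\cdot|s,a)$. The mean embedding is
$$F=\mathbb E[\phi(s)\circ\psi(a)\circ\phi(s')]=P\times_1\Sigma,\qquad \Sigma=\mathbb E[\phi(s)\phi(s)^\top].$$
Let $\kappa$ be the largest importance weight of $\eta$ relative to the behavior policy. For large $n$, the estimator of Ni et al. satisfies
$$\|\hat F-F\|_F^2=\tilde O\big(\kappa\Lambda^2r^2t_{mix}(d_S+d_A)/n\big).\tag{1}$$

A state representation is described by a projector $\Pi$ on $\mathbb R^{d_S}$, and its loss is
$$\mathcal L(\Pi)=\|F\times_1(I-\Pi)\|_F^2 .$$
When $\Sigma=I$, this is the excess mean squared error of predicting $\phi(s')$ bilinearly from $\Pi\phi(s)$ and $\psi(a)$. Any low-rank estimate $\hat F$ yields a representation: the projector onto its first factor has loss at most $\|\hat F-F\|_F^2$.

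The *slice* of an action $a$ is the matrix $M(a)=\mathbb E[\phi(s)\phi(s')^\top|a]$.

**Lemma 1 (Slices).** Under Assumptions 1–2:

1. The column spaces of all slices lie in one subspace of dimension at most $r$, and likewise the row spaces. Moreover, $M(a)$ is a linear function of a vector $g(a)\in\mathbb R^r$, where the map $g$ does not depend on the policy.
2. $\mathcal L(\Pi)=\mathbb E_{a\sim\eta}\|(I-\Pi)M(a)\|_F^2$.
3. $\mathbb E[\langle\phi(s)\phi(s')^\top,\Theta\rangle^2|a]\le\Lambda^2\|\Theta\|_F^2$ for all $a$ and $\Theta$. In particular, $\|M(a)\|_F^2\le r\Lambda^2$.

## 3. Representation Learning with Randomly Ranked Actions

### 3.1 Ranked Behavior Policies

A *profile* is a probability vector $w_1\ge\dots\ge w_K>0$. Before the trajectory begins, we draw *anchors* $a_1,\dots,a_K$ in one of two ways.

- **Independent anchors** are i.i.d. draws from $\eta$.
- **Permuted anchors** are a uniformly random ordering of $\mathcal A$. This option applies when $|\mathcal A|=K$ and $\eta$ is uniform.

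The *ranked policy* $\pi_w$ plays $a_k$ with probability $w_k$ at every step, whatever the state. The learner records the index $k$. Define
$$\Gamma_k(w)=\frac1{\max\big\{k\,w_k,\ \max_{j\ge k}\sqrt j\,w_j\big\}},\qquad\Gamma(w)=\max_{k\le K}\Gamma_k(w).\tag{2}$$
We always have $\Gamma\ge1$. The uniform profile has $\Gamma=\sqrt K$. The Zipf profile $w_k\propto1/k$ has $\Gamma\le1+\log K$.

**Origin of the formula.** Suppose that a state feature matters only under a $1/k$ fraction of the actions, and that omitting it costs $\epsilon^2$. Each relevant slice then has squared norm $k\epsilon^2$, and one of them typically occurs among the first $k$ anchors.

A single slice reveals the feature once $n\,kw_k\,\epsilon^2\gg d_S$. Pooling the first $j\ge k$ slices reveals it once $n\sqrt j\,w_j\,\epsilon^2\gg d_S$. The learner uses the better method, and the environment chooses the worst $k$.

### 3.2 Sketching and Subspace Fitting

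Rescale $\phi$ so that $\Lambda=1$. For a failure probability $\delta\in(0,1)$, set $\ell=\lceil C\log(2nd_Sd_A/\delta)\rceil$ with $C$ large.

We use the following operation on two independent batches, each containing $q$ matrices with $d_S$ rows. Let the columns of $Q$ be an orthonormal basis for the row space of the first batch's average. Let $H$ be the robust mean (Lemma 2) of the matrices $XQ$, where $X$ ranges over the second batch. We call $H$ a *sketch* with *tolerance* $\Delta=\sqrt{2d_S\ell/q}$.

**Algorithm 1: Learning a state representation**

1. Keep every $(t_{mix}\ell+1)$-th transition. Let $m$ be the number kept, and set $m_j=\lfloor mw_j/(8\ell)\rfloor$. If some anchor $j$ has fewer than $2\ell m_j$ kept transitions, return $0$.
2. For each $j\le K$ and each of the two sets $\mathcal J=\{j\}$ and $\mathcal J=\{1,\dots,j\}$:
   - Encode a transition of anchor $i\in\mathcal J$ as a $d_S\times|\mathcal J|d_S$ matrix. Its block indexed by $i$ is $|\mathcal J|^{1/2}\phi(s)\phi(s')^\top$, and its other blocks are zero.
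   - Form $2\ell$ disjoint batches, each with $m_j$ transitions from every anchor in $\mathcal J$. Pair the batches to obtain $\ell$ sketches. Different sets may reuse data.
3. Solve the following semidefinite program to additive accuracy 1, with the maximum taken over all sketches:
$$\min_{0\preceq W\preceq I,\ \operatorname{tr}W\le r}\ \max_{(H,\Delta)}\ \Delta^{-2}\|H^\top(I-W)H\| .$$
4. Return the projector $\hat\Pi$ onto the eigenvectors of $W$ with eigenvalue at least $1/2$.

### 3.3 Theoretical Guarantee

**Theorem 1 (Error for every profile).** Let Assumptions 1–2 hold, and let $nw_K\ge32t_{mix}\ell^2$. Collect the data with $\pi_w$ or with $\frac12\pi_w+\frac12\eta$. Algorithm 1 runs in polynomial time and returns a projector of rank at most $2r$. With probability at least $1-\delta$,
$$\mathcal L(\hat\Pi)\le C\Lambda^2\Big(r^4\ell^5t_{mix}\frac{d_S\,\Gamma(w)}n+\frac{r^3\ell}K\Big).$$
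For permuted anchors, the last term can be dropped.

The probability includes the draw of the anchors. Applying the algorithm to both state modes gives the whole tensor.

**Theorem 2 (Zipf's law suffices).** Let Assumptions 1–2 hold, and let $K=\lfloor n/(32t_{mix}\ell^3)\rfloor\ge1$. Draw $K$ independent anchors, take $w_k\propto1/k$, and follow $\frac12\pi_w+\frac12\eta$. A polynomial-time algorithm returns $\hat F$ of Tucker rank at most $(r,r,r)$ such that, with probability at least $1-\delta$,
$$\|\hat F-F\|_F^2\le C\Lambda^2r^4\ell^6\,t_{mix}\,\frac{d_S+d_A}n .$$

**State and action embeddings.** For any invertible estimate $\hat\Sigma$, the tensor $\hat P=\hat F\times_1\hat\Sigma^{-1}$ satisfies
$$\hat P-P=\big(\hat F-F+P\times_1(\Sigma-\hat\Sigma)\big)\times_1\hat\Sigma^{-1}.$$
The embedding maps of Ni et al. are read from the factors of $\hat P$. Our $\hat F$ can therefore replace the spectral-norm minimizer in their procedure.

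## 4. Limits of Polynomial-Time Representation Learning

### 4.1 A Family of Hard MDPs

Our lower bounds rest on the partite hypergraph planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3), in the following form. Two sequences of distributions are *indistinguishable* if, for every polynomial-time test, possibly nonuniform, the acceptance probabilities differ by $o(1)$.

**Assumption 3.** Fix any $\tau\ge3$. Partition a vertex set into $o(b)$ known parts of size $b$, and include each $\tau$-subset as a hyperedge independently with probability $1/2$. As $b\to\infty$, this hypergraph is indistinguishable from one in which a clique is planted on one uniformly random vertex from each part.

Throughout this section, $d_S,d_A\to\infty$, and $d_A,n\le d_S^{O(1)}$. Take
$$\mathcal S=\{\pm1\}^{d_S},\quad\phi(s)=s,\quad\mathcal A=[d_A],\quad\psi(a)=\sqrt{d_A}\,e_a .$$
Both $\eta$ and the initial state are uniform. Let $\mathcal H$ be the family of kernels
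$$p(s'|s,a)=2^{-d_S}\big(1+v(a)\langle u,s\rangle\langle z,s'\rangle\big),\tag{3}$$
where $u,z$ are unit vectors and $\max_a|v(a)|\,\|u\|_1\|z\|_1\le1/4$.

Under (3), $\mathbb E[s'|s,a]=v(a)\langle u,s\rangle z$ and $\mathbb E[s's'^\top|s,a]=I$. Hence $r=\Lambda=t_{mix}=1$. Under every policy we have $\Sigma=I$ and
$$F=P=u\circ(v/\sqrt{d_A})\circ z .$$
The *null MDP* has $v=0$, and $\mathbb P_0$ denotes probability under it.

### 4.2 The Optimal Rate for Ranked Policies

**Theorem 3 (Matching lower bound).** Let Assumption 3 hold and fix $\gamma\in(0,1)$. Collect the data with $\pi_w$ and permuted anchors. Suppose that $n\ge(d_S/w_{d_A})^2$ and $k\le d_A/\log^2d_A$. Every polynomial-time estimator $\hat\Pi$ of rank at most $d_S^{1-\gamma}$ satisfies
$$\sup_{\mathcal H}\ \mathbb P\Big(\mathcal L(\hat\Pi)>\frac{d_S^{1-\gamma}\,\Gamma_k(w)}n\Big)\ge1-o(1).$$

The true rank is one, so the theorem applies even to estimators that barely reduce the dimension.

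Call a profile *regular* if $w_j\ge cw_k$ whenever $j\le2k$, for some constant $c>0$.

**Corollary 1.** In the setting of Theorem 3, let $w$ be regular. On $\mathcal H$, Algorithm 1 attains loss $d_S\Gamma(w)/n$ up to logarithmic factors, and no polynomial-time estimator improves on this by a factor $d_S^{\gamma}$. For $w_k\propto k^{-\alpha}$ with fixed $\alpha$, the orders of magnitude are:

| Exponent | $\Gamma(w)$ | Importance weight $\kappa$ |
|---|---|---|
| $0\le\alpha\le1/2$ | $d_A^{1/2}$ | $1$ |
| $1/2<\alpha<1$ | $d_A^{1-\alpha}$ | $1$ |
| $\alpha=1$ | $\log d_A$ | $\log d_A$ |
| $\alpha>1$ | $d_A^{\alpha-1}$ | $d_A^{\alpha-1}$ |

When $\alpha<1$ and $d_A\le d_S$, the bound (1) is $\tilde O(d_S/n)$. The polynomial loss in the first two rows is therefore purely computational.

### 4.3 Adaptive Agents

An *efficient agent* chooses each action from the entire history and finally outputs a projector, using polynomial time in total. Fix a set $\mathcal A_0$ containing at least half of the actions. Let $n_{(k)}$ be the number of plays of the $k$-th most played action in $\mathcal A_0$.

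**Theorem 4 (Lower bound for adaptive agents).** Let Assumption 3 hold and fix $\gamma\in(0,1)$. Let $n\ge(d_Sd_A)^2$, and let $k,B$ be positive integers with $kB\le d_A$ and $B\to\infty$. Every efficient agent whose output has rank at most $d_S^{1-\gamma}$ satisfies
$$\sup_{\mathcal H}\ \mathbb P\Big(\mathcal L(\hat\Pi)>\frac{d_S^{1-\gamma}\sqrt B}n\Big)\ \ge\ \mathbb P_0\Big(n_{(k)}\le\frac n{kB}\Big)-o(1).$$

For $k=1$, an agent that plays no action more than a $1/B$ fraction of the time loses a factor $\sqrt B$. This is tight: the profile $w_j\propto1/\max\{j,B\}$ has $w_1\le1/B$ and $\Gamma\le\sqrt B(1+\log d_A)$.

**Corollary 2 (Zipf's law is necessary).** Let Assumption 3 hold, $n\ge(d_Sd_A)^2$ and $\mathcal A_0=\mathcal A$. Suppose that an efficient agent outputs a projector of rank at most $d_S^{1-\Omega(1)}$. Suppose also that, on every MDP in $\mathcal H$, it has loss at most $d_S^{1+o(1)}/n$ with probability at least $1-\delta$. Then for each fixed $\gamma>0$ and each $k\le d_Ad_S^{-\gamma}$,
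$$\mathbb P_0\Big(\frac{d_S^{-\gamma}}k\le\frac{n_{(k)}}n\le\frac1k\Big)\ge1-\delta-o(1).$$

When $d_A\le d_S$, this applies to every efficient agent whose low-rank estimate of $F$ has the additive rate.

**Corollary 3 (Fixed policies).** Let Assumption 3 hold, $n\ge(d_Sd_A)^2$ and $\gamma\in(0,1)$. Fix any efficiently samplable stationary policy, which may depend on the state. Every polynomial-time estimator of rank at most $d_S^{1-\gamma}$ has loss greater than $d_S^{1-\gamma}\sqrt{d_A}/n$, with probability $1-o(1)$, on some MDP in $\mathcal H$.

For $d_S=d_A=d$, no efficient tensor decomposition can then reduce the worst-case error from $d^{3/2}/n$ to the $d/n$ of (1). The corollary also covers a Zipf policy with a fixed ranking. Drawing the ranking at random, once per trajectory, is essential.

**Scope.** Theorems 1–2 are unconditional. Theorems 3–4 are conditional, worst-case statements about large $n$. On $\mathcal H$, the range $n\ge(d_Sd_A)^2$ contains the whole range in which Ni et al. prove (1). The hard family has exponentially many states, so we make no claim about tabular agents that can revisit a state. For adaptive agents, we determine the exact rate under a cap on action frequencies, but not for every profile.

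# Appendix

We abbreviate $d=d_S$.

## A. Technical Lemmas

**Lemma 2 (Robust mean; Minsker, 2018, Corollary 3.1).** Let $Y_1,\dots,Y_q$ be independent $p_1\times p_2$ random matrices. Suppose that $q^{-1}\sum_i\mathbb EY_iY_i^\top$ and $q^{-1}\sum_i\mathbb EY_i^\top Y_i$ have norm at most a known number $\sigma^2$. An explicit estimator, which shrinks the singular values of each $Y_i$ and averages, is within $\sigma\sqrt{2\ell/q}$ of $q^{-1}\sum_i\mathbb EY_i$ in spectral norm with probability at least $1-2(p_1+p_2)e^{-\ell}$.

**Lemma 3 (Sketches).** Let $X_1,\dots,X_q$ be independent $d\times D$ matrices with $D\ge d$. Suppose that $N=q^{-1}\sum_i\mathbb EX_i$ has rank at most $r$, and that $q^{-1}\sum_i\mathbb E\langle X_i,\Theta\rangle^2\le\|\Theta\|_F^2$ for every $\Theta$. Form a sketch from two independent copies of this batch.

1. With probability at least $1-4de^{-\ell}$, we have $\|H-NQ\|\le\Delta$.
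2. With probability at least $1/2$, every projector $\Pi$ with $\|(I-\Pi)NQ\|\le3\Delta$ satisfies
$$\|(I-\Pi)N\|_F^2\le Cr^2\ell\sqrt{dD}/q .$$

**Lemma 4 (Anchors).** Let $\eta_k$ be the empirical distribution of the first $k$ anchors, and let $h=r^2\ell$. With probability at least $1-\delta/10$, every $k\le K$ and every set $E=\{a:g(a)^\top\Theta g(a)>t\}$ satisfy
$$\eta(E)\le2\eta_k(E)+h/k .$$

**Lemma 5 (Hard slices).** Let Assumption 3 hold and fix $\gamma'>0$. Take a bounded number of positive integers $B_i\le d^{O(1)}$, one for each *level* $i$, and a density $\rho\in[d^{-O(1)},1]$. Set
$$\sigma_i^2=\frac{d^{1-\gamma'}}{\max\{1,\rho\sqrt{B_i}\}} .$$
There is a distribution on unit vectors $u,z\in\mathbb R^d$, with $\|u\|_1,\|z\|_1\le d^{1/4}$, such that the array
$$T_{ij}=\sigma_i\omega_{ij}\,uz^\top+G_{ij}\qquad(1\le j\le B_i)$$
is indistinguishable from $(G_{ij})$. Here the $G_{ij}$ have i.i.d. standard Gaussian entries. Each $\omega_{ij}$ equals $\pm1$ with probability $\rho/2$ each, and $0$ otherwise. The $G_{ij}$, the $\omega_{ij}$ and the pair $(u,z)$ are mutually independent.

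**Lemma 6 (Adaptive queries).** Given one sample from $\mathcal N(\theta,I)$, one can efficiently answer adaptively chosen vectors $y_1,y_2,\dots$ for as long as $\sum_ty_ty_t^\top\prec I$. Given the earlier answers, the answer to $y_t$ has law $\mathcal N(\langle\theta,y_t\rangle,1)$.

The last lemma needs some terminology. Fix $\gamma\in(0,1)$ and take the array of Lemma 5 with $\gamma'=\gamma/4$. Reserve a level $0$ of size $B_0=\lceil d/\rho^2\rceil$.

An *attachment* sends each action either to a slice outside level $0$ or to nothing. It is sampled efficiently before the run, independently of the array, and it may depend on the agent's random coins. Let $\omega(a)$ be the coefficient $\omega_{ij}$ of the slice attached to $a$, with $\omega(a)=0$ if there is none.

Given $\nu>0$, call a run *light* if every slice that is used satisfies
$$\nu^2\max\{M,d\}\log^2n\le\sigma_i^2 ,\tag{4}$$
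where $i$ is its level and $M$ counts the steps whose action is attached to it.

**Lemma 7 (Simulation).** Consider an efficient agent whose output has rank at most $d^{1-\gamma}$. Suppose that $n\ge d^2$, that $n\nu^4\to0$, and that:

- (a) up to $o(1)$ in total variation, $(\omega(\cdot),u,z)$ is independent of the agent's coins;
- (b) $\epsilon^{-2}\nu^2d_A^{-1}\sum_a\omega(a)^2\to\infty$ in probability.

Then, under Assumption 3,
$$\sup_{\mathcal H}\mathbb P\big(\mathcal L(\hat\Pi)>\epsilon^2\big)\ge\mathbb P_0(\text{the run is light})-o(1).$$

## B. Proofs

### Proof of Lemma 1

Assumption 1 gives $M(a)=\Sigma\,(P\times_2\psi(a)^\top)=F\times_2\psi(a)^\top$. Let $U_1,U_2,U_3$ be Tucker factors of $P$. Part 1 holds with the column spaces of $\Sigma U_1$ and $U_3$, and with $g=U_2^\top\psi$. Part 2 follows from $\mathbb E_\eta[\psi\psi^\top]=I$.

Stationarity and Assumption 2 give $\Sigma\preceq\Lambda I$. Conditioning on $s$, we get
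$$\mathbb E[(\phi(s)^\top\Theta\phi(s'))^2|a]\le\Lambda\,\mathbb E\|\Theta^\top\phi(s)\|^2\le\Lambda^2\|\Theta\|_F^2 .$$
Jensen's inequality then gives $\|M(a)\|\le\Lambda$, and $M(a)$ has rank at most $r$. ∎

### Proof of Lemma 3

Condition on $Q$, which has at most $d$ columns. For a unit vector $y$, both $\|Q^\top X_i^\top y\|^2$ and $\|X_iQy\|^2$ are sums of at most $d$ terms $\langle X_i,\Theta\rangle^2$ with $\|\Theta\|_F=1$. Lemma 2 with $\sigma^2=d$ gives part 1.

For part 2, let $\bar X$ be the average of the first batch and put $E=\bar X-N$. Let $U$ and $V$ be orthonormal bases of the column and row spaces of $N$. Every coordinate of $E$ in an orthonormal basis has mean zero and variance at most $1/q$. By Markov's inequality, with probability at least $1/2$,
$$\|U^\top E\|_F^2\le4rD/q,\qquad\|U^\top EV\|_F^2\le4rd/q .$$

Take any $y$ with $\|y\|\le1$, and write $\alpha=\|N^\top y\|$ and $\beta=\|Q^\top N^\top y\|$. Replacing $y$ by $UU^\top y$ changes neither number, so assume $y=UU^\top y$. Since $\bar X^\top y$ lies in the span of $Q$,
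$$\alpha^2-2\alpha\sqrt{rd/q}\ \le\ \langle N^\top y,\bar X^\top y\rangle\ \le\ \beta\|\bar X^\top y\|\ \le\ \beta\big(\alpha+2\sqrt{rD/q}\big).$$
Hence
$$\alpha^2\le\big(\beta+2\sqrt{rd/q}\big)^2+4\beta\sqrt{rD/q}.$$

Apply this bound to the unit vectors in the range of $I-\Pi$, for which $\beta\le3\Delta$. We obtain $\|(I-\Pi)N\|^2\le Cr\ell\sqrt{dD}/q$. Passing to the Frobenius norm costs a factor $r$. ∎

### Proof of Lemma 4

The sets $E$ are halfspaces in the variable $g(a)g(a)^\top\in\mathbb R^{r^2}$. By Sauer's lemma, they induce at most $(j+1)^{r^2+1}$ subsets of any $j$ points.

For independent anchors, the relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that
$$\mathbb P\Big(\exists E:\ \eta(E)-\eta_k(E)>\sqrt{\eta(E)h/k}\Big)\le4(2k+1)^{r^2+1}e^{-h/4}.$$
Outside this event, the claim follows from $\sqrt{xy}\le(x+y)/2$.

For permuted anchors, there are at most $(K+1)^{r^2+1}$ sets. Each set with $\eta(E)>h/k$ has $\eta_k(E)<\eta(E)/2$ with probability at most $e^{-h/8}$. This is the Chernoff bound, which remains valid without replacement (Hoeffding, 1963).

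In both cases, take a union bound over $k\le K\le n$. ∎

### Proof of Lemma 5

Fix an integer $p\ge1/\gamma'$. Let $b$ be the largest power of two with $b^{2p}\le d$, and let $c=\lfloor b/\log b\rfloor$. Let $q_i$ be the least integer with $(cb)^{q_i}\ge bB_i$, and let $\bar q$ be a constant upper bound on the $q_i$.

Start from the hypergraph of Assumption 3, with order $\tau=2p+\bar q$ and with $\tau c$ parts. Every operation below maps the null input to independent standard Gaussians. We track the planted input conditionally on the clique.

**Step 1: Gaussian entries.** Divide the parts into $\tau$ groups of $c$ parts. The potential hyperedges with one vertex in each group form an order-$\tau$ array. Let $x_t$ be the indicator of the clique in group $t$. The array equals $1$ on the support of $x_1\circ\dots\circ x_\tau$ and consists of fair bits elsewhere.

Put $\theta=1/\log b$. Let $\mu_0=\mathcal N(0,1)$, and let $\mu_1$ be $\mathcal N(\theta,1)$ conditioned to be at most $1/(2\theta)$. For large $b$ we have $\mu_1\le2\mu_0$. Using rejection sampling, replace each $1$ by a draw from $\mu_1$ and each $0$ by a draw from $2\mu_0-\mu_1$.

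A fair bit becomes a draw from $\mu_0$, and $\mu_1$ is within $e^{-\Omega(\log^2b)}$ of $\mathcal N(\theta,1)$. Up to $o(1)$ in total variation, the array is now $\theta\,x_1\circ\dots\circ x_\tau$ plus standard Gaussian noise.

**Step 2: Levels.** Merge the first $p$ modes into one mode and the next $p$ into another. Pad both to dimension $d$ with fresh noise. Define
$$u=c^{-p/2}x_1\otimes\dots\otimes x_p,\qquad z=c^{-p/2}x_{p+1}\otimes\dots\otimes x_{2p}.$$
These unit vectors have $\ell_1$ norm $c^{p/2}\le d^{1/4}$.

Rotating the array together with fresh Gaussian arrays gives one copy per level. The copies have independent noise, and their signal is smaller by a constant factor. In copy $i$, contract each of the last $\bar q-q_i$ modes with the unit vector $(cb)^{-1/2}\mathbf 1$. Each contraction multiplies the signal by $\sqrt{c/b}$.

Write $q=q_i$. The copy now consists of $(cb)^q$ matrices, arranged in $c^q$ known cells of size $b^q$. Exactly one matrix in each cell has nonzero mean. That mean is $\sigma uz^\top$, for a known $\sigma$ with $\sigma^2\ge d/(\log d)^{O(1)}$.

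**Step 3: Density.** Let $t$ be the least power of two that is at least $\max\{1,\rho b^q\}$. Then $t$ divides $b^q$. Split each cell into blocks of $t$ matrices, and apply the normalized Hadamard transform within each block. Exactly a fraction $\rho'=t/b^q\ge\rho$ of the matrices now have mean $\pm\sigma t^{-1/2}uz^\top$, and the rest have mean zero.

Sample $B_i$ matrices without replacement. Multiply each by a random sign, and replace each by pure noise with probability $1-\rho/\rho'$. For an urn with two colors, sampling with and without replacement differ in total variation by at most four times the sampled fraction (Diaconis and Freedman, 1980, Theorem 4). Here this is at most $4/b$. So the coefficients have the required i.i.d. law up to $o(1)$, whatever the clique.

Finally, $(cb)^q\le b^3B_i$ gives $b^q\le b^{3/2}\sqrt{B_i}\,(\log d)^{O(1)}$. For large $d$,
$$\frac{\sigma^2}t\ge\frac d{b^2\max\{1,\rho\sqrt{B_i}\}}\ge\sigma_i^2 .$$
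Mixing with fresh noise lowers the amplitude to exactly $\sigma_i$. A test for the resulting array would therefore contradict Assumption 3. ∎

### Proof of Lemma 6

We maintain a vector $Z$ whose law, given the past answers, is $\mathcal N(\theta,J^{-1})$. Here $J$ is $I$ minus the sum of $y_ty_t^\top$ over past queries. Initially $Z$ is the given sample.

A new admissible query $y$ has $\beta=y^\top J^{-1}y<1$. Draw $e\sim\mathcal N(0,1)$, answer $\langle y,Z\rangle+\sqrt{1-\beta}\,e$, and set
$$Z'=Z-\frac{e}{\sqrt{1-\beta}}\,J^{-1}y .$$
The answer has mean $\langle y,\theta\rangle$ and variance $1$. Its covariance with $Z'$ is $J^{-1}y-J^{-1}y=0$, so the two are independent. By the Sherman–Morrison formula, $Z'$ has covariance
$$J^{-1}+\frac{J^{-1}yy^\top J^{-1}}{1-\beta}=(J-yy^\top)^{-1}.$$
This restores the invariant. ∎

### Proof of Lemma 7

We turn the agent into a test for the array of Lemma 5.

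**Step 1: The simulator.** Start from a uniform state. Suppose the agent plays $a$ in state $s$. If $a$ is unattached, return a uniform state. If $a$ is attached to a slice of level $i$, query each column of that slice with $(\nu/\sigma_i)s$, using Lemma 6. Return the signs of the $d$ answers as the next state. Abort if the query is not admissible.

For the planted array, the answers have conditional law $\mathcal N(\mu,I)$ with
$$\mu=\nu\,\omega(a)\langle u,s\rangle z .$$
For the null array, $\mu=0$, so the simulator reproduces the null MDP exactly until it aborts.

**Step 2: The planted run is close to an MDP in $\mathcal H$.** Put $v(a)=\sqrt{2/\pi}\,\nu\,\omega(a)$. The hypotheses give $\nu\sqrt d\to0$. Hence (3) defines a member of $\mathcal H$, and $\|\mu\|_1=o(1)$.

Relative to the uniform law, the next state in that MDP has density $1+\sqrt{2/\pi}\langle\mu,s'\rangle$. The simulated next state has density $\prod_i(1+e_is_i')\ge1/2$, where $e_i$ is the mean of the sign of $\mathcal N(\mu_i,1)$. We have $|e_i|\le|\mu_i|$ and $|e_i-\sqrt{2/\pi}\mu_i|\le|\mu_i|^3$.

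By Parseval's identity, the chi-square divergence of the first law from the second is at most
$$2\sum_i\big(e_i-\sqrt{2/\pi}\,\mu_i\big)^2+2\sum_{|\mathcal I|\ge2}\prod_{i\in\mathcal I}e_i^2\le C\|\mu\|^4 .$$
In the MDP, each state has density at most $5/4$, so $\mathbb E\langle u,s_t\rangle^4\le4$. By the chain rule, the Kullback–Leibler divergence between the two interactions, continued without aborts, is at most $Cn\nu^4=o(1)$.

Combining this with (a), the planted simulation finishes with $\mathcal L(\hat\Pi)>\epsilon^2$ with probability at most
$$\sup_{\mathcal H}\mathbb P\big(\mathcal L(\hat\Pi)>\epsilon^2\big)+o(1).\tag{5}$$

**Step 3: Light null runs do not abort.** In the null MDP the states are i.i.d. and uniform. An $M\times d$ matrix of independent signs has norm at most $C(\sqrt M+\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5).

Take $x^2=2M\log n$ and a union bound over all nonempty sets $\mathcal T$ of times. With probability $1-o(1)$, all of them satisfy
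$$\Big\|\sum_{t\in\mathcal T}s_ts_t^\top\Big\|\le C(|\mathcal T|\log n+d).$$
On this event, (4) makes every query admissible.

**Step 4: The test.** If the simulator does not abort, compute
$$Y=\sum_{j\le B_0}\|\hat\Pi T_{0j}\|_F^2-B_0d\operatorname{rank}\hat\Pi .$$
Declare "null" exactly when there is no abort and $Y\le y_0:=d^{1-\gamma/4}\sqrt{B_0}/8$.

The noise in level $0$ is independent of the run. Given everything else, $Y$ has mean
$$\lambda=\sigma_0^2\|\hat\Pi u\|^2\sum_j\omega_{0j}^2$$
and variance at most $2B_0d^{2-\gamma}+4\lambda$. For the null array, $\lambda=0$. Note that $B_0d^{2-\gamma}=o(y_0^2)$.

For the null array, Step 3 and Chebyshev's inequality show that the test declares "null" with probability at least $\mathbb P_0(\text{light})-o(1)$.

For the planted array,
$$\mathcal L(\hat\Pi)=\|(I-\hat\Pi)u\|^2\,d_A^{-1}\sum_av(a)^2 .$$
By (b), outside an event of probability $o(1)$, the inequality $\mathcal L(\hat\Pi)\le\epsilon^2$ implies $\|\hat\Pi u\|^2\ge1/2$. Also $\sum_j\omega_{0j}^2\ge\rho B_0/2$ with probability $1-o(1)$. Together these give $\lambda\ge2y_0$, and then $Y>y_0$ with probability $1-o(1)$. So the test declares "null" with probability at most (5).

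By Lemma 5, the two probabilities differ by $o(1)$. ∎

### Proof of Theorem 1

By scaling, take $\Lambda=1$. The algorithm forms at most $2K\ell\le2n\ell$ sketches and solves one semidefinite program, so it runs in polynomial time. The trace constraint gives $\operatorname{rank}\hat\Pi\le2r$. We choose the constant in $\ell$ so that the failure probabilities below sum to at most $\delta$.

**Step 1: Independent samples.** Condition on the anchors, which fixes the policy and $\xi$. Each kept transition is preceded by $t_{mix}\ell$ discarded steps. Up to $n2^{-\ell}$ in total variation, the kept transitions are therefore i.i.d., with $s\sim\xi$ independent of the anchor index.

We have $m\ge n/(4t_{mix}\ell)$, and the hypothesis on $w_K$ gives $m_j\ge\max\{1,mw_j/(16\ell)\}$. Index $j$ occurs with probability at least $w_j/2$. By the Chernoff bound, it occurs at least $2\ell m_j$ times except with probability $e^{-\ell/2}$. Condition also on the sequence of indices.

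**Step 2: Residuals at the anchors.** By Lemma 1, each batch for a set $\mathcal J$ satisfies the hypotheses of Lemma 3 with
$$q=|\mathcal J|m_j,\qquad D=|\mathcal J|d,\qquad N=|\mathcal J|^{-1/2}\,[M(a_i)]_{i\in\mathcal J}.$$
With high probability, part 1 of that lemma holds for every sketch, and part 2 holds for at least one of the $\ell$ independent sketches of every set.

Let $W_0$ project onto the common column space of the slices. Then
$$\|(I-W_0)H\|=\|(I-W_0)(H-NQ)\|\le\Delta$$
for every sketch. So $W_0$ has objective value at most $1$, and the computed $W$ has value at most $2$.

Since $I-\hat\Pi\preceq2(I-W)$, we obtain $\|(I-\hat\Pi)H\|\le2\Delta$. Hence $\|(I-\hat\Pi)NQ\|\le3\Delta$.

Put $R(a)=\|(I-\hat\Pi)M(a)\|_F^2\in[0,r]$ and $\zeta=Cr^2\ell^2d/m$. Part 2 of Lemma 3 yields, for every $j\le K$,
$$R(a_j)\le\frac\zeta{w_j},\qquad\frac1j\sum_{i\le j}R(a_i)\le\frac\zeta{\sqrt j\,w_j}.\tag{6}$$

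**Step 3: From anchors to all actions.** The function $R$ is a quadratic form in $g(a)$. Lemma 4 is uniform over such forms, so it applies even though $R$ depends on the anchors and the data. Fix $t>0$ and put $x=\eta(R>t)$.

Suppose that $x>2h/K$. Let $k=\lceil2h/x\rceil$, so that $k\le\min\{K,4h/x\}$. For every $j\ge k$, Lemma 4 gives $\eta_j(R>t)\ge x/4$. This has two consequences.

- Some $i\le k$ has $R(a_i)>t$. The first bound in (6) gives $t\le\zeta/w_k$, so $tx\le4h\zeta/(kw_k)$.
- The second bound in (6) gives $tx\le4\zeta/(\sqrt j\,w_j)$ for every $j\ge k$.

Together these give $tx\le4h\zeta\,\Gamma_k(w)$. Thus, for all $t>0$,
$$\eta(R>t)\le\min\Big\{1,\frac{4h\zeta\,\Gamma(w)}t\Big\}+\frac{2h}K .\tag{7}$$

For permuted anchors the last term is unnecessary. Indeed, if $0<x\le2h/K$, then some anchor has $R>t$. Therefore $t\le\zeta/w_K$, and $tx\le2h\zeta/(Kw_K)=2h\zeta\,\Gamma_K(w)$.

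Integrate (7) over $t\in[0,r]$. Since $4h\zeta\Gamma(w)\ge r/n$, the first term contributes at most $4h\zeta\Gamma(w)(1+\log n)$. By Lemma 1,
$$\mathcal L(\hat\Pi)=\mathbb E_\eta R\le Cr^4\ell^5t_{mix}\frac{d\,\Gamma(w)}n+\frac{2r^3\ell}K .$$
∎

### Proof of Theorem 2

Take $\Lambda=1$. We have $\Gamma(w)\le\ell$ and $w_K\ge1/(K\ell)$, so Theorem 1 applies. Its proof applies equally to the transposed slices. Running Algorithm 1 both ways gives projectors $\Pi_1,\Pi_3$ of rank at most $2r$. The tensor $F_0=F\times_1\Pi_1\times_3\Pi_3$ satisfies
$$\|F-F_0\|_F^2\le\|F\times_1(I-\Pi_1)\|_F^2+\|F\times_3(I-\Pi_3)\|_F^2\le Cr^4\ell^6t_{mix}\,d/n .$$

With high probability, at least $m/4$ kept transitions came from the $\eta$ component of the policy. These have not been used. For each of them, form
$$Z=\Pi_1\phi(s)\circ\psi(a)\circ\Pi_3\phi(s').$$
Then $\mathbb EZ=F_0$, and part 3 of Lemma 1 gives $\mathbb E\|Z\|_F^2\le4r^2d_A$. Apply Lemma 2, viewing $Z$ as a matrix with one column. It gives $\tilde F$ with $\|\tilde F-F_0\|_F^2\le Cr^2d_A\ell/m$.

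Let $\hat F$ be the higher-order SVD of $\tilde F$, truncated to rank $(r,r,r)$. Its distance from $\tilde F$ is at most $\sqrt3$ times that of the best tensor of this rank (De Lathauwer et al., 2000). Hence $\|\hat F-F\|_F\le(1+\sqrt3)\|\tilde F-F\|_F$, which proves the theorem. ∎

### Proof of Theorem 3

We apply Lemma 7 to the agent that draws the ranking, follows $\pi_w$, and runs the estimator. Write $\Gamma_k=\Gamma_k(w)$ and set
$$\rho=\frac1{k\log d_A},\qquad\nu^2=\frac{d^{1-3\gamma/4}\,k\Gamma_k}n,\qquad\epsilon^2=\frac{d^{1-\gamma}\,\Gamma_k}n .$$
Since $k\Gamma_k\le1/w_k$, the assumption on $n$ gives $n\nu^4\le d^{-3\gamma/2}$.

**Step 1: The attachment.** Let $L=\lceil d^{\gamma/2}\rceil$, and let level $i\ge1$ have $B_i=kL^i$ slices. Leave the first $k$ anchors unattached. Attach the anchors with ranks in $(kL^{i-1},kL^i]$ to distinct slices of level $i$. A bounded number of levels covers all ranks.

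Given the agent's coins, the values $\omega(a)$ on attached actions are i.i.d. Drawing i.i.d. values on the first $k$ anchors as well would alter $\omega$ with probability at most $k\rho=o(1)$. It would also make the law of $\omega$ independent of the coins. This proves (a).

Since $\rho d_A\ge\log d_A\to\infty$, we have $d_A^{-1}\sum_a\omega(a)^2\ge\rho/2$ with probability $1-o(1)$. Since $\nu^2\rho/\epsilon^2=d^{\gamma/4}/\log d_A$, (b) follows.

**Step 2: The run is light.** We have $nw_j\ge d^2$. So with probability $1-o(1)$, each anchor $j$ is played at most $2nw_j$ times.

For $j>k$, definition (2) gives both $\Gamma_k\le1/(kw_j)$ and $\Gamma_k\le1/(\sqrt j\,w_j)$. Thus
$$\nu^2\cdot2nw_j\le\frac{2d^{1-3\gamma/4}}{\max\{1,\sqrt j/k\}} .$$
The level $i$ of anchor $j$ has $B_i\le Lj$, so
$$\sigma_i^2\ge\frac{d^{1-\gamma/2}}{2\max\{1,\sqrt j/k\}} .$$
Therefore (4) holds for large $d$, and $\mathbb P_0(\text{light})=1-o(1)$. ∎

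### Proof of Theorem 4

Take $\rho=1$. Besides level $0$, use one level with $B$ slices, so that $\sigma_1^2=d^{1-\gamma/4}/\sqrt B$. Set
$$\nu^2=\frac{d^{1-\gamma/2}\,k\sqrt B}n,\qquad\epsilon^2=\frac{d^{1-\gamma}\sqrt B}n .$$
Since $k^2B\le d_A^2$, we have $n\nu^4\le d^{-\gamma}$.

**Step 1: The attachment.** Independently for each $a\in\mathcal A_0$, attach $a$ with probability $1/(k\log B)$, to a uniformly random slice of level $1$. Leave all other actions unattached. The attachment is independent of the agent's coins, so (a) holds.

The expected number of attached actions is at least $d_A/(2k\log B)\ge B/(2\log B)$, which tends to infinity. With probability $1-o(1)$, therefore,
$$d_A^{-1}\sum_a\omega(a)^2\ge\frac1{4k\log B}.$$
This gives (b).

**Step 2: The run is light.** In the null MDP, the trajectory is independent of the attachment, even for an adaptive agent. Condition on a trajectory with $n_{(k)}\le n/(kB)$.

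The $k-1$ most played actions of $\mathcal A_0$ are all unattached with probability at least $1-1/\log B$. Every remaining action of $\mathcal A_0$ is played at most $n/(kB)$ times.

Measure the load that these remaining actions place on one slice in units of $n/(kB)$. It is a sum of independent variables in $[0,1]$ with total mean at most $1$. By the Chernoff bound, it exceeds $2\log n$ with probability at most $e^{e-1}n^{-2}$. So with probability $1-o(1)$, every slice is used at most
$$M=\frac{2n\log n}{kB}$$
times. We have $M\ge d$, and for large $d$,
$$\nu^2M\log^2n=\frac{2d^{1-\gamma/2}\log^3n}{\sqrt B}\le\sigma_1^2 .$$
Hence $\mathbb P_0(\text{light})\ge\mathbb P_0(n_{(k)}\le n/(kB))-o(1)$, and Lemma 7 completes the proof. ∎

### Proof of Corollary 1

Let $k_0=\lfloor d_A/\log^2d_A\rfloor$. Since $k_0\ge\sqrt{d_A}$ for large $d_A$, we have $\Gamma_{k_0}=1/(k_0w_{k_0})$. For $k>k_0$, regularity gives
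$$\Gamma_k\le\frac1{kw_k}\le(\log d_A)^{O(1)}\,\Gamma_{k_0}.$$
So restricting the maximum in (2) to $k\le k_0$ loses only logarithmic factors. Apply Theorem 1, and Theorem 3 with exponent $\gamma/2$.

For the table, first let $\alpha<1$. Then $w_k\asymp k^{-\alpha}d_A^{\alpha-1}$, and the maximum in (2) is attained at $k=1$. For $\alpha=1$, the product $kw_k$ is constant and of order $1/\log d_A$. For $\alpha>1$, we have $w_k\asymp k^{-\alpha}$, and the maximum is attained at $k=d_A$. In every case $\kappa=1/(d_Aw_{d_A})$. ∎

### Proof of Corollary 2

The bound $n_{(k)}\le n/k$ always holds. For the other bound, apply Theorem 4 with $B=\lfloor d^\gamma\rfloor$ and an exponent $\gamma_1<\gamma/2$ small enough to meet the rank condition. The threshold $d^{1-\gamma_1}\sqrt B/n$ exceeds the agent's guarantee for large $d$. Hence $\mathbb P_0(n_{(k)}\le n/(kB))\le\delta+o(1)$. ∎

### Proof of Corollary 3

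In the null MDP, a fixed stationary policy produces i.i.d. actions. At least half of the actions have marginal probability at most $2/d_A$. Let $\mathcal A_0$ be this set. With probability $1-o(1)$, each of its actions is played at most $4n/d_A$ times. Apply Theorem 4 with $k=1$, $B=\lfloor d_A/4\rfloor$ and exponent $\gamma/2$. ∎
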